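\documentclass[a4paper,11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{assumption}[defi]{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ntr}[1]{\|#1\|_{\rm tr}}
\newcommand{\nhs}[1]{\|#1\|_{\rm HS}}

\title{Rate-$n$ convergence of the maximum likelihood estimator for multiband determinantal point processes on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one realization on $[0,n]$ of a stationary determinantal point process whose spectral density is the indicator of a symmetric union of at most $M$ intervals. Two such processes, with spectra $A$ and $B$, are shown to be distinguishable on a window of length $C/|A\triangle B|$, where $C$ depends only on $M$. As a consequence, given a bound on the spectrum, maximum likelihood estimates all its endpoints with error $O(1/n)$ in every moment. The number of intervals may be known or chosen by an information criterion, and the rate is optimal. In contrast, when there are at least two intervals, composite likelihood of any fixed order and range has root mean squared error at least of order $n^{-1/2}$, so its asymptotic efficiency is zero. We also give an estimator that satisfies an oracle inequality under an arbitrary spectral density.
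\end{abstract}

\section{Introduction}
Determinantal point processes (DPPs) go back to the work of \citet{macchi} on fermions and have become standard models for repulsive point patterns. A translation invariant Hermitian kernel is specified by a spectral density with values in $[0,1]$; see \citet{soshnikov}. For a given intensity, the global repulsion is largest when this density is the indicator of a set $A$ \citep{lmr,bl16}. On the line, a single interval gives the sine process, and several intervals give a Fermi gas with a split Fermi sea.

Inference from a single pattern has mostly been based on joint intensities of low order. \citet{bl17} and \citet{lpw} obtained asymptotic normality, at the square root of the volume, for minimum contrast estimators and estimating functions. Since all joint intensities of a DPP are explicit, \citet{fss} proposed composite likelihoods of arbitrary order $p$, together with moment bounds and information criteria. They noted the lack of theory for the full likelihood and suggested that a higher order may help with shape parameters. \citet{pl} studied approximations of the full likelihood. For independent replicates, see \citet{bmru} and \citet{baraud13,baraud26}.

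In this paper, we ask how much of the information in the likelihood is recovered at a finite order. For the most repulsive models on the line, the proportion tends to zero. Let $A$ be a symmetric union of finitely many bounded intervals, and let the process be observed on $[0,n]$. Our results are as follows.
\begin{itemize}
\item Two spectra $A,B$ with at most $M$ intervals can be tested against each other with error $Ce^{-cn|A\triangle B|}$. The constants depend only on $M$, however short, close or remote the intervals are (Theorems \ref{sep} and \ref{test}).
\item Given a bound on $A$ and its number of intervals, the maximum likelihood estimator (MLE) of the endpoints converges at the optimal rate $n$, with exponential tails (Theorem \ref{mle}). The moment bounds persist if the number of intervals, at most $M$, is selected from the data (Theorem \ref{ic}).
\item With two or more intervals, composite likelihood of any fixed order and range does no better than the rate $\sqrt n$ in mean square (Theorem \ref{cl}).
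\end{itemize}
Theorem \ref{oracle} treats misspecified models. We do not identify a limit distribution of the MLE, and we make no claim in dimension two or higher.

For the intensity $|A|/2\pi$, the rate $n$ is classical, because smooth linear statistics have bounded variance \citep{dm}. This settles the case of one interval. However, the mean of a linear statistic depends on $A$ only through $|A|$, and pair statistics of projection DPPs already fluctuate at the usual order \citep{fh,bjorklund}. To our knowledge, no rate faster than $\sqrt n$ was known for the remaining parameters.

The proof has two ideas. First, for a real kernel, the bounded variance of smooth counts forces the existence of a bounded statistic that responds strongly to the frequency $2\omega$, for each endpoint $\omega$. This is reminiscent of the theorem of \citet{agl} that bounded fluctuations force periodic order. Second, the response of a product of two distant statistics is a commutator of their responses. The limiting responses therefore form a Lie algebra, much as currents do for one-dimensional fermions \citep{haldane}, and this algebra determines every endpoint. Upper bounds for the correlations of distant multiplicative functionals were obtained by \citet{bufetov}; we need the leading term, for arbitrary bounded statistics. The passage to moments through a large deviation inequality follows \citet{ih} and \citet{yoshida}.

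The paper proceeds as follows. Section \ref{setup} describes the models and their densities. Section \ref{separation} defines the estimator and proves the separation theorem. Section \ref{moments} deals with moment bounds, information criteria and misspecification, and Section \ref{composite} with composite likelihood.

Throughout, $\ntr{\cdot}$, $\nhs{\cdot}$ and $\|\cdot\|$ are the trace, Hilbert--Schmidt and operator norms, and $\|\cdot\|_p$ is the $L^p$ norm. The operator $fg^*$ has kernel $f(x)\overline{g(y)}$. We write $K_W$ for the compression of $K$ to $L^2(W)$, and $[K](x_1,\dots,x_N)=(K(x_i,x_k))_{i,k}$. Positive constants $c,C$ may change from line to line.

\section{Determinantal point processes}\label{setup}
For an integrable function $\phi:\R\to[0,1]$, put
\[
K_\phi(x,y)=\frac1{2\pi}\int\phi(\xi)e^{i\xi(x-y)}\,d\xi .
\]
There is a unique stationary point process $X$ with joint intensities $\rho^{(p)}=\det[K_\phi]$ \citep[Theorem 3]{soshnikov}. Its law is denoted by $\PP_\phi$. Since $K_\phi$ is an integral of rank one kernels,
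\begin{equation}\label{trace}
\ntr{(K_\phi-K_\psi)_W}\le |W|\,\|\phi-\psi\|_1/2\pi .
\end{equation}
For $\phi=1_A$ we write $K_A$ and $\PP_A$. In this case $K_A$ is a projection.

Let $\A_m$ be the class of sets $A=-A$ that are unions of at most $m$ bounded intervals, with sets identified when they differ by a null set. Put $d(A,B)=|A\triangle B|$, and let $m(A)$ be the least $m$ with $A\in\A_m$. Such a set is determined by its $m(A)$ positive endpoints. The class $\A_m$ consists of the sets $A_\theta$, $0\le\theta_1\le\dots\le\theta_m$, with kernels
\begin{equation}\label{model}
K_\theta(x,y)=\sum_{a=1}^m(-1)^{m-a}\,\frac{\sin\theta_a(x-y)}{\pi(x-y)} .
\end{equation}
The intensity is $\lambda(\theta)=\pi^{-1}\sum_a(-1)^{m-a}\theta_a$. We call $\theta$ \emph{nondegenerate} if $0<\theta_1<\dots<\theta_m$. We have $d(A_\theta,A_{\theta'})\le2\sum_a|\theta_a-\theta'_a|$, with equality near a nondegenerate point.

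We need the density as a function of a general, possibly non-Hermitian, kernel. Let $W$ be a finite union of bounded intervals, and let $\Lambda$ be the measure on finite subsets of $W$ that equals $dx_1\cdots dx_N/N!$ on $N$-point sets. For an operator $K$ of finite rank on $L^2(W)$, define
\begin{equation}\label{janossy}
j_K(x_1,\dots,x_N)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{W^k}\det[K](x_1,\dots,x_N,y_1,\dots,y_k)\,dy .
\end{equation}
Derivatives with respect to $K$ are denoted by $D$.

\begin{lem}\label{density}
The map $K\mapsto j_K$ extends to an entire map from the trace class to $L^1(\Lambda)$ with the following properties.
\begin{itemize}
\item[(i)] For $|g|\le1$, we have $\int\prod_ig(x_i)\,j_K\,d\Lambda=\det(1+(g-1)K)$.
\item[(ii)] If $0\le K\le1$ and $H$ is any trace class operator, then
\[
\|j_{K+H}\|_1\le\exp\left(4\ntr H+2\nhs H^2\right).
\]
\item[(iii)] With $j_{ik}=Dj_K[f_if_k^*]$, it holds almost everywhere that
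\[
j_K\,j_{K-t(f_1f_1^*+f_2f_2^*)}=(j_K-tj_{11})(j_K-tj_{22})-t^2j_{12}j_{21}.
\]
\end{itemize}
\end{lem}
\begin{proof}
If $L$ has finite rank and singular values $s_i$, the Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{cb}
\frac1{N!}\int_{W^N}|\det[L]|\le\sum_{i_1<\dots<i_N}s_{i_1}\cdots s_{i_N}\le\frac{\ntr L^N}{N!}.
\end{equation}
Hence the part of \eqref{janossy} of degree $k$ in $K$ has $L^1(\Lambda)$ norm at most $(2\ntr K)^k/k!$. This gives the extension, and (i) is Fredholm's expansion. An element of $L^1(\Lambda)$ is determined by the integrals in (i). We thus recover Macchi's formula: if $1-K$ is invertible, then $j_K=\det(1-K)\det[K(1-K)^{-1}]$.

By continuity, it suffices to prove (ii) and (iii) for operators of finite rank to which this formula applies. For (ii), put $K'=K+H$, and let $L=K'(1-K')^{-1}=U|L|$ be the polar decomposition. By \eqref{cb},
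\[
\|j_{K'}\|_1\le|\det(1-K')|\det(1+U^*L)=|\det(T+E)|,
\]
where $T=1-K+U^*K$ and $E=(U^*-1)H$. We have $\|T\|\le2$ and
\[
\tr(T^*T-1)\le-2\tr K(1-K)+2\,\mathrm{Re}\tr U^*K(1-K)\le0 .
\]
The inequality $x\le e^{x-1}$ now yields
\[
|\det(T+E)|^2\le\exp\tr\{(T+E)^*(T+E)-1\}\le\exp\left(8\ntr H+4\nhs H^2\right).
\]
For (iii), Macchi's formula and a Schur complement show that
\[
j_K(x)=\det\begin{pmatrix}1-K&K(\cdot,x)\\-K(x,\cdot)&[K](x)\end{pmatrix}
\quad\text{on }L^2(W)\oplus\mathbb C^N .
\]
Adding $fg^*$ to $K$ adds to this operator the product of the column $(f,f(x))$ and the row $(-g^*,\overline{g(x)})$. So (iii) is Sylvester's identity for a perturbation of rank two.
\end{proof}

The following are consequences of (i). We have $\int j_K\,d\Lambda=1$, and $j_K$ is the density of the DPP when $0\le K\le1$. Restricting the configuration to a subset corresponds to compressing $K$, and $j_K$ factorizes when $K$ is block diagonal. Moreover, $j_{K^\top}=j_K$, $j_{K^*}=\overline{j_K}$, and $j_K$ is unchanged if $K$ is conjugated by an invertible multiplication operator. We refer to the last property as gauge invariance.

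By (ii) and Cauchy's estimates, there are absolute constants $C_k$ such that
\begin{equation}\label{deriv}
\|D^kj_K[H_1,\dots,H_k]\|_1\le C_k\prod_{i}\ntr{H_i},\qquad 0\le K\le1 .
\end{equation}
Let $\TV_\ell(A,B)$ be the total variation distance between the laws of $X\cap[0,\ell]$ under $\PP_A$ and $\PP_B$. Then \eqref{trace} and \eqref{deriv} give
\begin{equation}\label{upper}
\TV_\ell(A,B)\le C\ell\,d(A,B).
\end{equation}

\section{Maximum likelihood estimator and separation of the models}\label{separation}
\subsection{Estimation method}
Let $p_{n,A}$ be the density of $X\cap[0,n]$ under $\PP_A$, and put $p_{n,\theta}=p_{n,A_\theta}$. We use the version given pointwise by \eqref{janossy}, which is entire in $\theta$ by Hadamard's inequality. Fix $R>0$, and put
\[
\Theta_m=\{0\le\theta_1\le\dots\le\theta_m\le R\},\qquad \A_m(R)=\{A_\theta:\theta\in\Theta_m\}.
\]

\begin{defi}
The MLE $\hat\theta_{n,m}$ is any measurable maximizer of $p_{n,\theta}(X\cap[0,n])$ over $\Theta_m$. The corresponding set is denoted by $\hat A_{n,m}$.
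\end{defi}

Its analysis rests on the following converse to \eqref{upper}.

\begin{thm}\label{sep}
For every $M\ge1$ there are $C_0,\gamma>0$ such that, for all distinct $A,B\in\A_M$,
\[
\TV_\ell(A,B)\ge\gamma\qquad\text{for }\ell=C_0/d(A,B).
\]
\end{thm}

In a regular model, a window of length of order $d(A,B)^{-2}$ would be needed.

\subsection{Responses of bounded statistics}
In this subsection, constants depend only on $M$. Let $A\in\A_M$, and let $0=\omega_0<\omega_1<\dots<\omega_q$, with $q\le2M$, be a list that contains the positive endpoints of $A$. Put $\delta=\min_a(\omega_a-\omega_{a-1})$. For $a\ge1$, set $\sigma_a=1$ if $\omega_a$ is a right endpoint, $\sigma_a=-1$ if it is a left endpoint, and $\sigma_a=0$ otherwise. Put $\omega_{-a}=-\omega_a$, $\sigma_{-a}=-\sigma_a$ and $e_a(x)=e^{i\omega_ax}$. Matrices are indexed by $\{\pm1,\dots,\pm q\}$, and $S=\mathrm{diag}(\sigma_a)$. Then
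\begin{equation}\label{integrable}
K_A(x,y)=\frac{\sum_a\sigma_ae_a(x)\overline{e_a(y)}}{2\pi i(x-y)} .
\end{equation}

A \emph{statistic of $W$} is a bounded measurable complex function $F$ of $X\cap W$. By \eqref{deriv}, there is an operator $\Gamma_F$ on $L^2(W)$, with $\|\Gamma_F\|\le C\|F\|_\infty$, such that
\[
\int F\,Dj_{(K_A)_W}[H]\,d\Lambda=\tr(\Gamma_FH).
\]
We define the \emph{response} of $F$ under $A$ to be the matrix
\[
G(F)_{ab}=\tr(\Gamma_F\,e_be_a^*).
\]
It is linear in $F$, vanishes on constants, and does not change if $W$ is enlarged. With $F^s(X)=F(X-s)$, we have
\begin{equation}\label{basic}
\begin{gathered}
\|G(F)\|\le C|W|\,\|F\|_\infty,\qquad G(\bar F)=G(F)^*,\\
G(F^s)_{ab}=e^{i(\omega_b-\omega_a)s}G(F)_{ab}.
\end{gathered}
\end{equation}
The first lemma shows that the entry $(a,-a)$ can be of the largest possible order.

\begin{lem}\label{back}
If $a\ge1$, $\sigma_a\ne0$ and $\ell\delta\ge1$, there is a statistic $F$ of $I=[-\ell,\ell]$ such that $|F|\le1$ and $G(F)_{a,-a}\ge c\ell$.
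\end{lem}
\begin{proof}
The function $g(x)=\int_0^1(4-6\xi)e^{-i\xi x}d\xi$ lies in $L^2(\R)$ and satisfies $g(x)=1+O(x^2)$. For a large $L$, put
\[
f(x)=e_a(x)\,g\Big(\frac{\sigma_ax}{L\ell}\Big),\qquad t=\|f\|_2^{-2}=\frac1{L\ell\|g\|_2^2}.
\]
The spectrum of $f$ lies in $A\cap(0,\infty)$. So $f$ and $\bar f$ are orthogonal vectors in the range of $K_A$, and $K'=K_A-t(ff^*+\bar f\bar f^*)$ is a projection. Let $p,p'$ be the densities on $I$ of the DPPs with kernels $K_A,K'$, and write $Dj=Dj_{(K_A)_I}$.

Since $K_A^\top=K_A$ and $(ff^*)^\top=\bar f\bar f^*$, the real functions $Dj[ff^*]$ and $Dj[\bar f\bar f^*]$ coincide. Lemma \ref{density}(iii) therefore reads
\[
(p-t\,Dj[ff^*])^2=pp'+t^2|Dj[\bar ff^*]|^2 .
\]
Take square roots and integrate. Since $\int Dj[ff^*]\,d\Lambda=0$, we obtain
\begin{equation}\label{key}
t\,\|Dj[\bar ff^*]\|_1\ge1-\int\sqrt{pp'}\,d\Lambda=:h^2 .
\end{equation}

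To bound $h$ from below, fix a nonzero smooth $\chi$ with $0\le\chi\le1_{[-1,1]}$. Put $\chi_\ell=\chi(\cdot/\ell)$, and let $T$ be $\sum_{x\in X}\chi_\ell(x)$ minus its mean under $p$. Since $K_A$ is a projection and $|K_A(x,y)|\le M/(\pi|x-y|)$,
\[
\int T^2p\,d\Lambda=\frac12\iint(\chi_\ell(x)-\chi_\ell(y))^2K_A(x,y)^2\,dx\,dy\le C .
\]
Under $p'$, the mean of $T$ is $-2t\int\chi_\ell|f|^2$, whose modulus lies between $c/L$ and $C/L$. Its variance is $\tr(\chi_\ell^2K')-\tr(\chi_\ell K'\chi_\ell K')$, which differs from that under $p$ by at most $3\ntr{(K_A-K')_I}\le C$. By the Cauchy--Schwarz inequality,
\[
\frac{c}{L^2}\le\Big(\int T(p-p')\,d\Lambda\Big)^2\le4h^2\int T^2(p+p')\,d\Lambda\le Ch^2 .
\]
So \eqref{key} gives $\|Dj[\bar ff^*]\|_1\ge c\ell/L$. On the other hand, $\ntr{(\bar ff^*-e_{-a}e_a^*)_I}\le C\ell/L^2$. Fixing $L$ large and using \eqref{deriv}, we get $\|Dj[e_{-a}e_a^*]\|_1\ge c\ell$. Take for $F$ the conjugate of the phase of this function.
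\end{proof}

The second lemma concerns products. Put $[G_1,G_2]_S=G_1SG_2-G_2SG_1$.

\begin{lem}\label{product}
Let $F_1,F_2$ be statistics of $I=[-\ell,\ell]$ bounded by $1$, and let $s\ge4\ell$. Put $G_1=G(F_1)$, $G_2=G(F_2^s)$ and $F=(F_1-\E_AF_1)(F_2^s-\E_AF_2)$. Then
\[
\E_AF=-\frac{\tr(G_1SG_2S)}{(2\pi s)^2}+O\Big(\frac{\ell^3}{s^3}\Big),\qquad
G(F)=\frac{[G_1,G_2]_S}{2\pi is}+O\Big(\frac{\ell^3}{s^2}\Big).
\]
\end{lem}
\begin{proof}
Write operators on $L^2(I)\oplus L^2(I+s)$ in block form. Let $K_0$ and $H$ be the diagonal and off-diagonal parts of the compression of $K_A$. Put $\Gamma_1=\Gamma_{F_1}$, $\Gamma_2=\Gamma_{F_2^s}$ and $\Phi(Z)=\int Fj_{K_0+Z}\,d\Lambda$. We claim that the Taylor polynomial of order two of $\Phi$ at $0$ is
\begin{equation}\label{taylor}
\tr(\Gamma_1Z_{11})\tr(\Gamma_2Z_{22})-\tr(\Gamma_1Z_{12}\Gamma_2Z_{21}).
\end{equation}
By gauge invariance, each Taylor term has the same degree in $Z_{12}$ as in $Z_{21}$. The terms containing neither are given by factorization, both factors of $F$ being centred. For the remaining term, let $K_1,K_2$ be the blocks of $K_0$. We must check that the mixed derivative of $j$ in the directions $Z_{12}=f_1h_2^*$ and $Z_{21}=f_2h_1^*$ is
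\[
-Dj_{K_1}[f_1h_1^*]\otimes Dj_{K_2}[f_2h_2^*].
\]
By Lemma \ref{density}(i) and analyticity, it suffices to compare generating functions for $g$ close to $1$. Put $T_i=1+(g-1)K_i$ and $Q_i=T_i^{-1}(g-1)$. For off-diagonal $Z$,
\[
\det(1+(g-1)(K_0+Z))=\det T_1\,\det T_2\,\det(1-Q_1Z_{12}Q_2Z_{21}),
\]
while the derivative of $\det T_i$ in the direction $f_ih_i^*$ is $\det T_i\tr(Q_if_ih_i^*)$. The generating functions agree, and \eqref{taylor} follows by bilinearity and continuity.

For $x,y\in I$ we have $(x-y-s)^{-1}=-\sum_{k\ge0}(x-y)^k/s^{k+1}$, and the kernel $(x-y)^k$ on $I$ has trace norm at most $(2\ell)^{k+1}$. Hence \eqref{integrable} gives $\ntr H\le C\ell/s$ and, up to errors $O(\ell^2/s^2)$ in trace norm,
\[
H_{12}=-\frac1{2\pi is}\sum_a\sigma_a(e_ae_a^*)_{12},\qquad
H_{21}=\frac1{2\pi is}\sum_a\sigma_a(e_ae_a^*)_{21}.
\]
By \eqref{deriv}, the third derivative of $\Phi$ is bounded on the segment from $0$ to $H$. With $Z=e_be_a^*$, whose trace norm is $4\ell$, we obtain
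\begin{align*}
\E_AF&=\Phi(H)=-\tr(\Gamma_1H_{12}\Gamma_2H_{21})+O(\ell^3/s^3),\\
G(F)_{ab}&=D\Phi(H)[Z]\\
&=-\tr(\Gamma_1H_{12}\Gamma_2Z_{21})-\tr(\Gamma_1Z_{12}\Gamma_2H_{21})+O(\ell^3/s^2).
\end{align*}
Substituting the expressions for $H_{12}$ and $H_{21}$ ends the proof.
\end{proof}

\subsection{The Lie algebra of responses}
Consider sequences $A_j,A_j'\in\A_M$ and $\ell_j>0$. Let $\omega_1<\dots<\omega_q$ be the union of the positive endpoints of $A_j$ and $A_j'$, and let $\delta_j$ be its minimal gap as above. The $\omega_a$ depend on $j$. Primes mark the quantities that belong to $A_j'$.

\begin{assumption}\label{seq}
The number $q$ and the signs $\sigma_a,\sigma_a'$ do not depend on $j$. Moreover, $\ell_j\delta_j\to\infty$, and $\TV_{t\ell_j}(A_j,A_j')\to0$ for every $t>0$.
\end{assumption}

Fix a free ultrafilter on $\mathbb N$, along which all limits in $j$ are taken. Call a sequence $(F_j)$ \emph{admissible} if $\sup_j\|F_j\|_\infty<\infty$ and, for some $t$, each $F_j$ is a statistic of $[-t\ell_j,t\ell_j]$. Define
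\[
V=\Big\{\lim_j\ell_j^{-1}\big(G(F_j),G'(F_j)\big):(F_j)\text{ admissible}\Big\}.
\]
By \eqref{basic}, this is a finite-dimensional complex vector space that is closed under adjoints. Let $E_{ab}$ be the matrix units, and put $P_a=E_{aa}+E_{-a,-a}$.

\begin{prop}\label{lie}
Under Assumption \ref{seq}, for every $a=1,\dots,q$, both $\sigma_a$ and $\sigma_a'$ are nonzero, and $(\sigma_aP_a,\sigma_a'P_a)\in V$.
\end{prop}
\begin{proof}
We first show that, for $(G_1,G_1'),(G_2,G_2')\in V$,
\begin{gather}
\big([G_1,G_2]_S,\,[G_1',G_2']_{S'}\big)\in V,\label{bracket}\\
\tr(G_1SG_2S)=\tr(G_1'S'G_2'S').\label{form}
\end{gather}
For fixed $L$, translation by $s_j=L\ell_j$ preserves admissibility. By \eqref{basic}, it induces a linear isometry $\tau_L$ of $V$ into itself, and hence onto itself. Fix admissible sequences that represent a basis of $V$. Their linear combinations give representatives $(F_{1j})$ of $(G_1,G_1')$ and $(F_{2j})$ of $\tau_L^{-1}(G_2,G_2')$, with a bound and a value of $t$ that do not depend on $L$.

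For $L\ge4t$, apply Lemma \ref{product} with $s=s_j$, under both $A_j$ and $A_j'$. By Assumption \ref{seq}, the two centrings differ by $o(1)$. So the two product statistics differ by $o(1)$ uniformly, which affects responses by $o(\ell_j)$. Their expectations under the respective laws also differ by $o(1)$. Passing to the limit, we find that the pair in \eqref{bracket} is within $O(1/L)$ of $V$, and that \eqref{form} holds up to $O(1/L)$. Letting $L\to\infty$ proves both claims.

We now use descending induction on $a$. Suppose that the assertion holds for every $k>a$. At least one of $\sigma_a,\sigma_a'$ is nonzero, and by symmetry we may assume $\sigma_a\ne0$. By Lemma \ref{back}, there is $(G,G')\in V$ with $G_{a,-a}=1$.

For $k>a$, taking the bracket with $(\sigma_kP_k,\sigma_k'P_k)$ acts on both components as the ordinary commutator with $E_{kk}-E_{-k,-k}$. These maps are diagonal in the basis of matrix units, and they preserve $V$ by \eqref{bracket}. The coordinate projection onto their common kernel is a polynomial in them, so it preserves $V$ too. It leaves the entry $(a,-a)$ unchanged. We may therefore assume that the entries $(b,b')$ of $G$ and $G'$ vanish unless $b=b'$ or $|b|,|b'|\le a$.

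Let $(F_j)$ represent this pair, and replace it by the admissible sequence
\[
\frac1{\ell_j}\int_0^{\ell_j}e^{2i\omega_as}F_j^s\,ds .
\]
This multiplies the entry $(b,b')$ by the average of $e^{i(2\omega_a+\omega_{b'}-\omega_b)s}$ over $[0,\ell_j]$. For $(b,b')=(a,-a)$ the average is $1$. For every other remaining entry the frequency is at least $\delta_j$, so the average tends to $0$. Consequently,
\[
(E_{a,-a},\,zE_{a,-a})\in V\quad\text{for some }z\in\mathbb C .
\]
Apply \eqref{form} to this pair and its adjoint. This gives $\sigma_a^2=|z|^2\sigma_a'^2$, so $\sigma_a'\ne0$ and $|z|=1$. The bracket of the same two pairs is then $-(\sigma_aP_a,\sigma_a'P_a)$, which lies in $V$ by \eqref{bracket}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sep}]
Suppose that the theorem is false. Multiplying a spectrum by $r$ divides the point process by $r$. So there are $B_j,B_j'\in\A_M$ with $d(B_j,B_j')=1$ and $\TV_j(B_j,B_j')\le1/j$.

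List $0$ and the positive endpoints of both sets in increasing order. Along a subsequence, the length of the list is constant and each gap converges in $[0,\infty]$. Group together consecutive points whose gaps tend to $0$. Move every point to the smallest member of its group, and move the negative endpoints symmetrically. This produces $A_j,A_j'\in\A_M$ with
\[
d(A_j,B_j)+d(A_j',B_j')\to0,\qquad\liminf_j\delta_j>0 .
\]
By \eqref{upper}, $\TV_T(A_j,A_j')\to0$ for every fixed $T$, and hence also for some sequence $T=T_j\to\infty$. With $\ell_j=\sqrt{T_j}$, Assumption \ref{seq} holds along a further subsequence. By Proposition \ref{lie}, $A_j$ and $A_j'$ have the same positive endpoints, so they are equal. This contradicts $d(A_j,A_j')\to1$.
\end{proof}

\begin{cor}
At every nondegenerate $\theta$, the smallest eigenvalue of the Fisher information matrix of the model \eqref{model} on $[0,n]$ is at least $c_\theta n^2$ for large $n$.
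\end{cor}
\begin{proof}
The information in the direction $v$ is at least $\|\partial_vp_{n,\theta}\|_1^2$. If the claim fails, there are $n_j\to\infty$ and unit vectors $v_j\to v$ with $\varepsilon_j=\|\partial_{v_j}p_{n_j,\theta}\|_1/n_j\to0$. Take $A_j=A_j'=A_\theta$ and $\ell_j=n_j\max(\varepsilon_j,1/n_j)^{1/2}$, so that $\ell_j\to\infty$ and $\ell_j=o(n_j)$. For every admissible sequence, stationarity gives
\[
\frac1{2\pi}\sum_{a=1}^m\sigma_av_{j,a}\tr(P_aG(F_j))=\partial_{v_j}\E_{A_\theta}F_j=O(\varepsilon_jn_j)=o(\ell_j).
\]
By Proposition \ref{lie}, $v_a=0$ for all $a$, which is impossible.
\end{proof}

\section{Moment bounds for the estimator}\label{moments}
\subsection{Large deviation inequality and moment bounds}
We first turn Theorem \ref{sep} into tests with exponentially small errors, which tolerate a perturbation of the spectral density.

\begin{thm}\label{test}
There are $c,C,\kappa>0$, depending only on $M$, with the following property. For all distinct $A,B\in\A_M$ and all $n>0$, there is a test between $A$ and $B$, based on $X\cap[0,n]$, such that
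\[
\PP_\phi(\text{the test chooses }B)\le Ce^{-cn\,d(A,B)}\quad\text{if }\|\phi-1_A\|_1\le\kappa\,d(A,B),
\]
and likewise with $A$ and $B$ exchanged. In particular,
\begin{equation}\label{aff}
\int\min(p_{n,A},p_{n,B})\,d\Lambda\le2Ce^{-cn\,d(A,B)} .
\end{equation}
\end{thm}
\begin{proof}
Take $\ell$ and $\gamma$ from Theorem \ref{sep}, and an indicator statistic $F$ of $[0,\ell]$ with $\E_BF-\E_AF\ge\gamma$. For $L\ge2$, put $N=\lfloor n/(L\ell)\rfloor$, and let $I_i=[0,\ell]+iL\ell$ for $0\le i<N$. We may assume $N\ge1$. The test chooses $B$ if the average of the $F^{iL\ell}$ exceeds $(\E_AF+\E_BF)/2$. By symmetry, it suffices to bound $\PP_\phi(\sum_iY_i\ge\gamma N/2)$, where $Y_i=F^{iL\ell}-\E_AF$.

For a set $J$ of indices, let $K_0=\bigoplus_{i\in J}(K_A)_{I_i}$, and let $K_0+H$ be the compression of $K_\phi$ to $\bigcup_{i\in J}I_i$. Place the origin at the centre of one block. For $y$ in that block and $|x|\ge L\ell/2$, expand $(x-y)^{-1}=\sum_{k\ge0}y^kx^{-k-1}$. The $k$-th term has rank one and trace norm at most $2L^{-k-1/2}$. Summing over $k$ and over the blocks, and using \eqref{integrable} and \eqref{trace}, we get
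\[
\ntr H\le\varepsilon|J|,\qquad\varepsilon=C(L^{-1/2}+\kappa).
\]
Since $\|H\|\le1$, also $\nhs H^2\le\varepsilon|J|$. Choose $L$ and $\kappa$ so that $e^6\sqrt\varepsilon\le\gamma/8$.

Let $D_z$ be multiplication by $\sum_{i\in J}z_i1_{I_i}$, and consider the entire function
\[
z\mapsto\int\prod_{i\in J}Y_i\;j_{K_0+D_zHD_z}\,d\Lambda .
\]
It is even in each $z_i$ by gauge invariance. It vanishes when $z_i=0$, because the block $I_i$ then factors out and $\E_AY_i=0$. Hence $\psi(\zeta)=\int\prod_{i\in J}Y_i\,j_{K_0+\zeta H}\,d\Lambda$ has a zero of order at least $|J|$ at $0$. By Lemma \ref{density}(ii), $|\psi|\le e^{6|J|}$ on the circle $|\zeta|=\varepsilon^{-1/2}$. The Schwarz lemma gives
\[
\Big|\E_\phi\prod_{i\in J}Y_i\Big|=|\psi(1)|\le(\gamma/8)^{|J|}.
\]
With $t=\gamma/4$, summation over $J$ yields $\E_\phi\prod_{i<N}(1+tY_i)\le e^{t\gamma N/8}$. Since $\log(1+tY_i)\ge tY_i-t^2$, Markov's inequality gives
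\[
\PP_\phi\Big(\sum_iY_i\ge\gamma N/2\Big)\le e^{-\gamma^2N/32}.
\]
Finally, $N\ge n\,d(A,B)/(LC_0)-1$.
\end{proof}

We can now state the main result on estimation.

\begin{thm}\label{mle}
Let $A\in\A_M(R)$ and $n\ge1$.
\begin{itemize}
\item[(i)] With constants depending only on $M$, it holds for every $u\ge0$ that
\begin{equation}\label{ldi}
\PP_A\Bigg(\sup_{\substack{B\in\A_M(R)\\ n\,d(A,B)\ge u}}\frac{p_{n,B}}{p_{n,A}}\ge e^{-cu}\Bigg)\le C(1+nR)^Me^{-cu}.
\end{equation}
In particular, $\E_A\,d(\hat A_{n,M},A)^k\le C_{M,k}\{\log(2+nR)/n\}^k$ for all $k\ge1$.
\item[(ii)] Suppose that $A=A_{\theta^*}$ with $\theta^*\in\Theta_M$ nondegenerate. Then \eqref{ldi} holds without the factor $(1+nR)^M$, with constants that may depend on $M,R$ and are locally uniform in $\theta^*$. Consequently, for all $u\ge0$ and $k\ge1$,
\[
\PP_A\big(n|\hat\theta_{n,M}-\theta^*|\ge u\big)\le Ce^{-cu},\qquad
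\sup_n\E_A\big|n(\hat\theta_{n,M}-\theta^*)\big|^k<\infty .
\]
\item[(iii)] The rate in (ii) is optimal for each coordinate $a$. Let $\theta'$ be obtained from $\theta^*$ by subtracting $2c/n$ from $\theta_a^*$, where $c$ is a small absolute constant. For large $n$, every estimator $T_n$ satisfies
\[
\max_{\theta\in\{\theta^*,\theta'\}}\PP_{A_\theta}\big(n|T_n-\theta_a|\ge c\big)\ge1/4 .
\]
\end{itemize}
\end{thm}
\begin{proof}
Cover $\Theta_M$ by at most $(1+nR)^M$ grid cubes $Q$ of side $1/n$, each of which meets $\Theta_M$. Let $\theta\in Q\cap\Theta_M$, and let $z\in\mathbb C^M$ satisfy $|z_a|\le2/n$. Then
\[
(K_{\theta+z}-K_\theta)(x,y)=\sum_a\frac{(-1)^{M-a}}{\pi}\int_{\theta_a}^{\theta_a+z_a}\cos\xi(x-y)\,d\xi .
\]
On $[0,n]$ this operator has trace norm at most $C$, so $\|p_{n,\theta+z}\|_1\le C$ by Lemma \ref{density}(ii). Apply Cauchy's formula on the torus $|z_a|=2/n$ for each configuration, and then integrate. This gives
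\begin{equation}\label{envelope}
\int\sup_{\theta\in Q}\big(|p_{n,\theta}|+n^{-1}|\partial_\theta p_{n,\theta}|\big)\,d\Lambda\le C .
\end{equation}

Put $u_Q=n\min_{\theta\in Q\cap\Theta_M}d(A_\theta,A)$, and let $\varepsilon,\tau\in(0,1]$. Take an $\varepsilon/n$-net of $Q\cap\Theta_M$ with at most $C\varepsilon^{-M}$ points. Suppose that $\sup_{Q\cap\Theta_M}p_{n,\theta}\ge\tau p_{n,A}$. Then either $p_{n,\theta}\ge\tau p_{n,A}/2$ at a point of the net, or $(\varepsilon/n)\sup_Q|\partial_\theta p_{n,\theta}|\ge\tau p_{n,A}/2$. By \eqref{aff}, \eqref{envelope} and Markov's inequality, this has probability at most
\[
C\tau^{-1}\big(\varepsilon^{-M}e^{-c_1u_Q}+\varepsilon\big)
\]
for some $c_1>0$. Choosing $\varepsilon=e^{-c_1u_Q/(M+1)}$ and $\tau=\sqrt\varepsilon$, we obtain
\[
\PP_A\Big(\sup_{Q\cap\Theta_M}p_{n,\theta}\ge e^{-cu_Q}p_{n,A}\Big)\le Ce^{-cu_Q}.
\]
For $u\ge4M$, a cube containing a point with $n\,d(A_\theta,A)\ge u$ has $u_Q\ge u/2$. Summing over these cubes proves \eqref{ldi}, and the case $u<4M$ is trivial. The likelihood ratio at the MLE is at least $1$, so integration in $u$ gives the moment bound in (i).

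In case (ii), $d(A_\theta,A)\ge c|\theta-\theta^*|$ on $\Theta_M$, locally uniformly in $\theta^*$. This is clear near $\theta^*$ and follows elsewhere by compactness. Hence at most $C(1+k)^M$ cubes have $u_Q\le k$, and the same sum is bounded by $Ce^{-cu}$.

For (iii), the two laws have total variation distance at most $1/2$ by \eqref{upper}, while the two events $\{n|T_n-\theta_a|<c\}$ are disjoint.
\end{proof}

\subsection{Information criteria}
The models $\A_m(R)$ are nested. A penalty slightly larger than $\log n$ selects the right one and preserves the rate.

\begin{defi}
Let $\kappa_n/\log n\to\infty$ and $\kappa_n/n\to0$. We denote by $\hat m_n$ the smallest minimizer over $1\le m\le M$ of
\[
IC_n(m)=-2\log p_{n,\hat A_{n,m}}(X\cap[0,n])+m\kappa_n .
\]
\end{defi}

\begin{thm}\label{ic}
For every $A\in\A_M(R)$ with $|A|>0$ and every $k\ge1$,
\[
\PP_A\big(\hat m_n\ne m(A)\big)=o(n^{-k}),\qquad
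\sup_n\E_A\big\{n\,d(\hat A_{n,\hat m_n},A)\big\}^k<\infty .
\]
\end{thm}
\begin{proof}
If $\hat m_n>m(A)$, then $\sup_{\Theta_M}p_{n,\theta}\ge e^{\kappa_n/2}p_{n,A}$. By \eqref{envelope}, this has probability at most $C(1+nR)^Me^{-\kappa_n/2}$.

If $\hat m_n<m(A)$, then $p_{n,B}\ge e^{-M\kappa_n/2}p_{n,A}$ for some $B\in\A_{m(A)-1}(R)$. This compact class is at positive distance from $A$. So \eqref{ldi} bounds the probability by $C(1+nR)^Me^{-c_An}$ for large $n$, with $c_A>0$. This proves the first claim. The second follows from it, from $d\le2R$, and from Theorem \ref{mle}(ii) with $m(A)$ in place of $M$.
\end{proof}

\subsection{Misspecified models}
The tests also give a guarantee when the spectral density is not an indicator, for instance when it is a thinned or smoothed one. The construction is that of \citet{birge}.

\begin{thm}\label{oracle}
There is an estimator $\tilde A_n\in\A_M(R)$ such that, for every integrable $\phi:\R\to[0,1]$,
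\[
\E_\phi\|1_{\tilde A_n}-\phi\|_1\le C_M\Big\{\inf_{A\in\A_M(R)}\|1_A-\phi\|_1+\frac{\log(2+nR)}n\Big\}.
\]
\end{thm}
\begin{proof}
The sets $A_\theta$ with $\theta\in\Theta_M\cap n^{-1}\mathbb Z^M$ form a $2M/n$-net of $\A_M(R)$ with at most $(1+nR)^M$ elements. Perform the test of Theorem \ref{test} for each pair of them. Let $r(A)$ be the largest $d(A,B)$ over the sets $B$ chosen against $A$, or $0$ if there is none. Let $\tilde A_n$ minimize $r$.

Let $A_*$ be an element of the net closest to $\phi$, and put $\varepsilon=\|1_{A_*}-\phi\|_1$. Then $d(\tilde A_n,A_*)\le\max\{r(\tilde A_n),r(A_*)\}=r(A_*)$. For $u\ge\varepsilon/\kappa$, we have $\PP_\phi(r(A_*)>u)\le C(1+nR)^Me^{-cnu}$. Integration in $u$ ends the proof.
\end{proof}

\section{Comparison with the generalized composite likelihood}\label{composite}
Fix an order $p\ge2$ and a range $r>0$. Let $w\ge0$ be a bounded measurable function on $\R^p$ that is invariant under common translations, is supported in $\{\max_i|x_i-x_1|\le r\}$, and is not almost everywhere zero. The composite likelihood of \citet{fss} for the model \eqref{model} is
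\[
CL_n^{(p)}(\theta)=\sum_{x\in(X\cap[0,n])^p}^{\ne}w(x)\Big\{\log\rho_\theta^{(p)}(x)-\log\int_{[0,n]^p}w\rho_\theta^{(p)}\Big\},
\]
where the sum runs over tuples of distinct points. Let $\Theta\subset\R^m$ be a compact set of nondegenerate points with $\theta^*$ in its interior. Let $\tilde\theta_n$ be any $\Theta$-valued estimator that maximizes $CL_n^{(p)}$ over $\{\theta\in\Theta:\lambda(\theta)=\lambda(\tilde\theta_n)\}$. This covers joint maximization, and the two step method with any first step, even one that is given the true intensity.

\begin{thm}\label{cl}
If $m\ge2$, then for every such $p$, $r$ and $w$,
\[
\liminf_{n\to\infty}\,n\,\E_{A_{\theta^*}}|\tilde\theta_n-\theta^*|^2>0 .
\]
Hence, for $R\ge\theta_m^*$, the mean squared error of the MLE $\hat\theta_{n,m}$ is $O(1/n)$ times that of $\tilde\theta_n$.
\end{thm}
\begin{proof}
Write $A=A_{\theta^*}$, taken closed, and $K=K_A$. We may symmetrize $w$, which is then supported on tuples of diameter at most $2r$. Fix $v\ne0$ with $\partial_v\lambda=0$. The score in this direction is
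\[
U_n(\theta)=\sum^{\ne}w(x)\big\{\partial_v\log\rho_\theta^{(p)}(x)-b_n(\theta)\big\},
\]
where $b_n(\theta)$ is the average of $\partial_v\log\rho^{(p)}_\theta$ over $[0,n]^p$ with weight $w\rho_\theta^{(p)}$.

The function $\rho_\theta^{(p)}(x)/\prod_{i<k}(x_i-x_k)^2$ is the Gram determinant, in $L^2(A_\theta,d\xi/2\pi)$, of the successive divided differences of $x\mapsto e^{i\xi x}$. These are linearly independent even when points coincide. So the quotient is smooth, positive and translation invariant. It follows that the first two $\theta$-derivatives of $\log\rho_\theta^{(p)}$ are bounded on the support of $w$, uniformly near $\theta^*$. Hence $b_n$ and $\partial_\theta b_n$ are bounded there, and $b_n(\theta^*)$ converges to some $b$ by translation invariance. At $\theta=\theta^*$, put
\[
f=w\{\partial_v\log\rho^{(p)}-b\},\qquad f_n=w\{\partial_v\log\rho^{(p)}-b_n\}1_{[0,n]^p}.
\]

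First, $f$ is not almost everywhere zero. Otherwise $\partial_v\rho^{(p)}=b\rho^{(p)}$ on $\R^p$ by analyticity. Send $x_3,\dots,x_p$ to infinity and away from each other. Since $K$ decays, $\partial_vK$ is bounded and $\partial_v\lambda=0$, we get $-2K\partial_vK=b(\lambda^2-K^2)$ at $(x_1,x_2)$. Letting $|x_1-x_2|\to\infty$ gives $b=0$, and so $\partial_vK\equiv0$. The functions $\cos\theta_a^*x$ are linearly independent, so $v=0$, a contradiction.

Second, we show that
\begin{equation}\label{varlow}
\Var_AU_n(\theta^*)\ge cn\qquad\text{for large }n .
\end{equation}
Let $\Pi$ and $\Pi'$ be the projections of $L^2(\R^p)$ onto the antisymmetric functions with spectrum in $A^p$ and in $(A^c)^p$, respectively. Let $(h_i)$ and $(g_i)$ be orthonormal bases of the range and the null space of $K$. For $p$-element index sets $I,J$, let $h_I,g_J$ be the corresponding normalized determinants, which form orthonormal bases of the ranges of $\Pi,\Pi'$.

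The DPP with kernel $\sum_{i\le N}h_ih_i^*$ has density $|\Psi|^2$ on $\R^N$, where $\Psi=\det(h_i(x_k))/\sqrt{N!}$. Replacing $(h_i)_{i\in I}$ by $(g_i)_{i\in J}$ gives orthonormal functions $\Psi_{IJ}$ that are orthogonal to $\Psi$. Laplace's expansion shows that
\[
\Big\langle\Psi_{IJ},\Big(\sum^{\ne}f_n\Big)\Psi\Big\rangle=\pm p!\,\langle g_J,f_nh_I\rangle .
\]
Apply Bessel's inequality and let $N\to\infty$. On $[0,n]$ the kernels converge in trace norm, so the joint intensities converge in $L^1$ and the variances converge. Thus
\begin{equation}\label{hs}
\Var_AU_n(\theta^*)\ge\nhs{\Pi'f_n\Pi}^2 .
\end{equation}

Take a nonzero Schwartz function $h$ in the range of $\Pi$. It is real analytic, so $fh\ne0$. Because $fh$ is integrable and supported on tuples of bounded diameter, its Fourier transform is continuous, and is real analytic on each hyperplane $\sum_i\xi_i=\text{const}$. As $p\ge2$, every such hyperplane meets the open set $(A^c)^p$. Hence $\Pi'fh\ne0$, and $\langle g,fh\rangle\ne0$ for some Schwartz function $g$ in the range of $\Pi'$.

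Let $h^k,g^k$ be the translates of $h,g$ by $(k,\dots,k)$, $k\in\mathbb Z$. The inner products $\langle h^k,h\rangle$ are summable, so $\sum_k\|Th^k\|_2^2\le C\nhs T^2$ for every Hilbert--Schmidt operator $T$. Moreover, $\langle g^k,f_nh^k\rangle\to\langle g,fh\rangle$ uniformly for $n/3\le k\le2n/3$. Taking $T=\Pi'f_n\Pi$ and using \eqref{hs}, we obtain \eqref{varlow}.

Finally, put $T_n=\sum_{0\le i\le n}\{\#(X\cap[i,i+1))\}^p$. The number of tuples that contribute to $U_n$ is at most $CT_n$. Hence $|U_n|+|\partial_\theta U_n|\le CT_n$ on a small ball around $\theta^*$. If $\tilde\theta_n$ lies in this ball, then $U_n(\tilde\theta_n)=0$. Whether or not it does,
\[
|U_n(\theta^*)|\le CT_n\min\big(1,|\tilde\theta_n-\theta^*|\big).
\]
The summands of $T_n$ are identically distributed and have moments of all orders, and $\E_AT_n\le C_1n$ for some $C_1$. A DPP with Hermitian kernel is negatively associated \citep[Theorem 3.7]{lyons}, and Rosenthal's inequality holds for negatively associated variables \citep[Theorem 2]{shao}. So $\E_A(T_n-\E_AT_n)^4\le Cn^2$, which gives $\E_A(T_n-2C_1n)_+^2\le C$. Together with \eqref{varlow}, this yields
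\[
cn\le\E_AU_n(\theta^*)^2\le Cn^2\,\E_A|\tilde\theta_n-\theta^*|^2+C .
\]
This proves the first assertion. The second follows from Theorem \ref{mle}(ii).
\end{proof}

\end{document}
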